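# A SHORT PROOF OF THE CONSISTENCY OF DELETE-d JACKKNIFE VARIANCE ESTIMATORS FOR SAMPLE QUANTILES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-$d$ jackknife; sample quantile; consistency; ranks; beta distribution.

## ABSTRACT

Suppose that a distribution function is continuously differentiable near its $p$-quantile, with positive derivative there. Shao (1987) showed that the delete-$d$ jackknife then estimates the asymptotic variance of the sample $p$-quantile consistently in probability, when $d$ is a fixed fraction of the size $n$ of an i.i.d. sample. We give a short proof based on the moments of order at most four of the beta distribution. Like Shao's, it needs no tail condition. It also covers every sequence with $d\to\infty$ and $\limsup d/n<1$, however slowly $d$ grows.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$, and write $Q(u)=\inf\{t:F(t)\ge u\}$ for $0<u<1$. Fix $0<p<1$ and put $\theta=Q(p)$. Our only hypothesis on $F$ is that

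$$F \text{ has a continuous derivative near } \theta, \text{ and } F'(\theta)>0. \tag{1.1}$$

If $\hat\theta$ is the sample $p$-quantile, the limiting normal law of $n^{1/2}(\hat\theta-\theta)$ has variance

$$\sigma^2=p(1-p)/[F'(\theta)]^2. \tag{1.2}$$

The jackknife that deletes one observation at a time does not estimate $\sigma^2$ consistently (Efron, 1982; Martin, 1990). Shao and Wu (1989) showed that deleting $d$ observations repairs this, under additional assumptions, when $n^{1/2}/d\to0$ and $n-d\to\infty$. Their method controls the mean square of the remainder in a linear expansion of $\hat\theta$. Under (1.1) alone, that mean square can be infinite.

Shao (1987, Theorem 1) obtained consistency under (1.1) alone, for $d$ a fixed fraction of $n$. His proof first shows that the jackknife histogram is asymptotically normal, using the Bahadur representation of Ghosh (1971) and a central limit theorem of Wu (1990). It then passes from distributions to variances, using exponential tail bounds, a bound on moments of order greater than two, and a conditional form of Helly's theorem. In related later work, Shi (1991) studied almost sure convergence, Babu (1992) half-samples, and Shao and Wu (1992) balanced repeated replication.

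The proof given here works with the variance throughout. Its starting point is that the *rank* of a subsample quantile within the full sample has a nonrandom jackknife variance, which can be computed exactly. The triangle inequality for standard deviations carries this value from ranks to uniform observations, and then to observations from $F$. No Bahadur representation, central limit theorem, exponential inequality or theorem on convergence of moments is needed. The only distributional fact we quote is the beta law of uniform spacings.

Some ingredients are borrowed. Shao (1987) wrote the estimator in terms of order statistics with nonrandom weights, as Maritz and Jarrett (1978) had done for sampling with replacement. He also used the fact that a subsample quantile cannot be an extreme order statistic. Spacings were used by Efron (1982) and Martin (1990) for the delete-1 jackknife, and by Hall and Martin (1988) for the bootstrap. No result of these papers is assumed below.

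Section 2 states the theorem and deduces it from two lemmas on uniform samples. The lemmas are proved in Section 3.

## 2. THE MAIN RESULT

Let $1\le d=d(n)<n$ and $r=n-d$. For an $r$-element subset $s$ of $\{1,\dots,n\}$, let $\hat\theta_s$ be the sample $p$-quantile of $(X_i)_{i\in s}$. This is the $k$th smallest of these observations, where $k=\lceil rp\rceil$.

Draw $s^*$ uniformly from the $r$-element subsets, independently of the data. The symbols $P_*$, $E_*$ and $\operatorname{Var}_*$ refer to the drawing of subsets with the data held fixed, while $P$, $E$ and $\operatorname{Var}$ refer to all the randomness. The delete-$d$ jackknife estimator is

$$\hat\sigma^2_{J(d)}=\frac{nr}{d}\operatorname{Var}_*(\hat\theta_{s^*}). \tag{2.1}$$

**Theorem 1:** *Suppose that (1.1) holds and that*

$$d\to\infty,\qquad \limsup_{n\to\infty} d/n<1. \tag{2.2}$$

*Then $\hat\sigma^2_{J(d)}\to_p\sigma^2$, where $\to_p$ means convergence in probability.*

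Shao's choice $d=\lceil\lambda n\rceil+1$, with $0<\lambda<1$ fixed, satisfies (2.2). His theorem is therefore a special case.

We may assume that $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, and regard the $U_i$ as the data. Their order statistics are $U_{(1)}<\dots<U_{(n)}$ almost surely. Let $V$ be the $k$th smallest of $(U_i)_{i\in s^*}$. Since $Q$ is nondecreasing and only $d$ observations are deleted,

$$\hat\theta_{s^*}=Q(V),\qquad U_{(k)}\le V\le U_{(k+d)}. \tag{2.3}$$

This holds even if the $X_i$ have ties. Put $\mu=k/(r+1)$. Under (2.2), $r/n$ is bounded away from zero and $\mu\to p$.

For a function $Y$ of the data and $s^*$, define

$$\|Y\|=\Big[\frac{nr}{d}\operatorname{Var}_*Y\Big]^{1/2},$$

so that $\hat\sigma^2_{J(d)}=\|Q(V)\|^2$. Being a multiple of a standard deviation, $\|\cdot\|$ satisfies the triangle inequality for each data set. If $Y'$ is computed from the same data and an independent copy of $s^*$, then

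$$\|Y\|^2=\frac{nr}{2d}\,E_*(Y-Y')^2. \tag{2.4}$$

The first lemma is the case of uniform observations. The second is an elementary moment bound.

**Lemma 1:** *If $d\to\infty$ and $r\to\infty$, then $\|V\|^2\to_p p(1-p)$.*

**Lemma 2:** *$E(V-\mu)^4\le r^{-2}$.*

**Proof of Theorem 1:** By (1.1) and the inverse function theorem, $Q$ is continuously differentiable near $p$, with derivative $c=1/F'(\theta)$ at $p$. Put $R(u)=Q(u)-cu$. Then

$$\big|\,\|Q(V)\|-c\|V\|\,\big|\le\|R(V)\|.$$

In view of Lemma 1 and (1.2), it is enough to prove that $\|R(V)\|\to_p0$.

By (2.3), we always have

$$|R(V)-R(V')|\le M_n:=Q(U_{(k+d)})-Q(U_{(k)})+c.$$

The variables $U_{(k)}$ and $1-U_{(k+d)}$ have means $\mu\frac{r+1}{n+1}$ and $(1-\mu)\frac{r+1}{n+1}$, and variances at most $1/n$; see (3.1). These means are bounded away from zero. By Chebyshev's inequality, there is thus a fixed $a\in(0,\frac12)$ such that $a\le U_{(k)}\le U_{(k+d)}\le1-a$ with probability tending to one. Since $Q$ is bounded on $[a,1-a]$, we get $M_n=O_p(1)$.

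Given $\varepsilon>0$, choose $\delta>0$ so that $R$ is $\varepsilon$-Lipschitz on $[p-2\delta,p+2\delta]$. Take $n$ so large that $|\mu-p|\le\delta$. If $V$ and $V'$ are both within $\delta$ of $\mu$, then $|R(V)-R(V')|\le\varepsilon|V-V'|$. Using the bound $M_n$ otherwise, we obtain from (2.4)

$$\|R(V)\|^2\le\varepsilon^2\|V\|^2+M_n^2\cdot\frac{nr}{d}P_*(|V-\mu|>\delta). \tag{2.5}$$

By Markov's inequality, Lemma 2 and (2.2),

$$E\Big[\frac{nr}{d}P_*(|V-\mu|>\delta)\Big]=\frac{nr}{d}P(|V-\mu|>\delta)\le\frac{n}{rd\,\delta^4}\to0 .$$

Hence the last term of (2.5) is $O_p(1)\,o_p(1)=o_p(1)$. Since $\|V\|^2\to_p p(1-p)<1$, it follows that $P(\|R(V)\|>\varepsilon)\to0$. $\square$

## 3. PROOFS OF THE LEMMAS

We use the following standard fact (David and Nagaraja, 2003). Set $U_{(0)}=0$. For $0\le i<j\le n$, the spacing $U_{(j)}-U_{(i)}$ has the $\mathrm{Beta}(j-i,\,n+1-j+i)$ distribution. In particular,

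$$E(U_{(j)}-U_{(i)})=t,\qquad \operatorname{Var}(U_{(j)}-U_{(i)})=\frac{t(1-t)}{n+2},\qquad\text{where } t=\frac{j-i}{n+1}. \tag{3.1}$$

These formulas also hold for $i=j$.

Given $s^*$, the variable $V$ is the $k$th order statistic of $r$ independent uniform variables. Its unconditional law is therefore $\mathrm{Beta}(k,r+1-k)$, and

$$EV=\mu,\qquad\operatorname{Var}V=\frac{\mu(1-\mu)}{r+2}. \tag{3.2}$$

**Proof of Lemma 1:** Define the rank $L$ by $V=U_{(L)}$, and let $T=L/(n+1)$. Whatever the data, the full-sample ranks of $(U_i)_{i\in s^*}$ form a uniformly distributed $r$-element subset of $\{1,\dots,n\}$, and $L$ is its $k$th smallest element. So $L$ is independent of the data. The same is true of the pair $(L,L')$ obtained from two independent subsets.

We first compute $\|T\|$. By (3.1) with $i=0$,

$$E(V\mid L)=T,\qquad \operatorname{Var}(V\mid L)=\frac{T(1-T)}{n+2}.$$

Thus $ET=\mu$, and (3.2) and the law of total variance give

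$$\frac{\mu(1-\mu)}{r+2}=\operatorname{Var}T+\frac{\mu(1-\mu)-\operatorname{Var}T}{n+2}.$$

Solving this equation yields the classical negative hypergeometric variance formula, in the form

$$\operatorname{Var}_*T=\operatorname{Var}T=\frac{d\,\mu(1-\mu)}{(n+1)(r+2)}\le\frac{d}{r^2}. \tag{3.3}$$

The exact expression shows that $\|T\|^2\to p(1-p)$.

We next compare $V$ with $T$. By (3.1), given $(L,L')$, the difference $V-V'$ has mean $T-T'$ and variance at most $|T-T'|/n$. Hence (2.4), the Cauchy–Schwarz inequality and (3.3) give

$$
\begin{aligned}
E\|V-T\|^2&=\frac{nr}{2d}\,E\big[(V-V')-(T-T')\big]^2\\
&\le\frac{r}{2d}\,E|T-T'|
\le\frac{r}{2d}\,(2\operatorname{Var}T)^{1/2}
\le(2d)^{-1/2}\to0 .
\end{aligned}
$$

Therefore $\big|\,\|V\|-\|T\|\,\big|\le\|V-T\|\to_p0$, which proves the lemma. $\square$

**Proof of Lemma 2:** We use the familiar integration by parts for beta moments. The density $g(v)$ of $V$ is proportional to $v^{k-1}(1-v)^{r-k}$. So $v(1-v)g(v)$ vanishes at $0$ and $1$ and has derivative $-(r+1)(v-\mu)g(v)$. Integrating this derivative against $(v-\mu)^3$ and using (3.2), we find

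$$E(V-\mu)^4=\frac{3\,E[V(1-V)(V-\mu)^2]}{r+1}\le\frac{3\operatorname{Var}V}{4(r+1)}\le\frac1{r^2}.\qquad\square$$
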